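\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\mathcal L}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dhat}{\widehat{\textnormal{dCRT}}}
\newcommand{\GCM}{\textnormal{GCM}}
\newcommand{\convp}{\overset{p}{\rightarrow}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{The distilled conditional randomization test matches its oracle beyond the range of Gaussian approximation}
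\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niu, Chakraborty, Dukes and Katsevich proved that the distilled conditional randomization test (dCRT) stays valid when its regressions are learned in sample, by showing that it is equivalent to the generalized covariance measure (GCM) test. Their theorem concerns one asymptotically normal statistic at a fixed level. We prove a finite-sample equivalence theorem for the maximum of $m$ arbitrarily dependent dCRT statistics, using no Gaussian approximation. The reference test is the oracle dCRT, which knows the conditional law of the predictor. The two $p$-values agree in relative error, under the null and under alternatives that need not be contiguous to it. For a binary predictor, bounded responses and parametric fits, the theorem allows $\log m=o(n^{1/2})$. Within this range, the Type-I error of the GCM test can tend to one once $\log m$ is polynomially larger than $n^{1/3}$. Examples show that each of our conditions has the right order in $\log m$. For a single response, a second theorem contains the original equivalence theorem and allows non-normal limits. The main tool is an anti-concentration inequality of Nazarov type for sums of independent non-Gaussian vectors.
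\end{abstract}

\section{Introduction}

\subsection{Conditional independence testing with a learned model for the predictor}

We observe $n$ independent copies $(X,Y,Z)=\{(X_i,Y_i,Z_i)\}_{i\le n}$ of $(\bm X,\bm Y,\bm Z)\sim\law_n$. Here $\bm X\in\R$ is a predictor, $\bm Y\in\R^m$ is a vector of responses, and $\bm Z$ is a covariate vector of any dimension. The hypothesis to be tested at level $\alpha$ is
\begin{equation}\label{eq:null}
H_0:\ \bm X\indep\bm Y\mid\bm Z.
\end{equation}
The coordinates of $\bm Y$ may be different outcomes, such as the genes in a perturbation screen. They may also be transformations of one outcome, such as its products with many functions of $\bm Z$, which target interactions. Including both signs of each coordinate gives a two-sided test.

If $\law_n(\bm X\mid\bm Z)$ is known, the conditional randomization test \cite{CFJL} and its distilled version, the dCRT \cite{LKJR}, are valid in finite samples. Usually this law is estimated from the data being tested. Following Niu, Chakraborty, Dukes and Katsevich \cite{NCDK}, we write $\dhat$ for the resulting procedure. Their Theorem~2 shows, for $m=1$ and fixed $\alpha$, that the $\dhat$ is asymptotically equivalent to the GCM test \cite{SP} when the product of two regression errors is $o_p(n^{-1/2})$. The $\dhat$ is therefore doubly robust.

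A guarantee obtained through the GCM test applies only where Gaussian calibration already works, which is where resampling is least needed. This paper compares the $\dhat$ directly with the dCRT that uses the true conditional law.

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{The $\dhat$ is equivalent to the oracle dCRT for exponentially many responses.} Theorem~\ref{thm:main}, our main result, bounds the relative difference between the two $p$-values in finite samples. It allows arbitrary in-sample learners, arbitrary dependence among responses, small levels and noncontiguous alternatives.

\item \textbf{The equivalence with the GCM test breaks down earlier.} For $\log m\asymp n^\gamma$ with $1/3<\gamma<1/2$, we give a binary example in which the Type-I error of the GCM test tends to one. With the same fits, that of the $\dhat$ tends to $\alpha$ (Section~\ref{sec:gcm}).

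\item \textbf{For one response, asymptotic normality can be dropped.} Theorem~\ref{thm:single} has strictly weaker assumptions than \cite[Theorem~2]{NCDK}, and recovers its equivalence of tests as a special case.

\item \textbf{The dependence on $\log m$ is sharp.} For each of the four conditions in Theorem~\ref{thm:main}, we give an example that violates only that condition, barely, and has Type-I error tending to one (Section~\ref{sec:sharp}).
\end{enumerate}
One ingredient may be useful elsewhere.
\begin{enumerate}
\item[5.] \textbf{Maxima of non-Gaussian sums satisfy a Nazarov-type inequality.} A maximum of $m$ standardized sums puts mass at most $C(h+L)\sqrt{\log(em)}$ on any interval of length $h$, where $L$ is the largest coordinatewise Lyapunov ratio. Theorem~\ref{thm:anti} gives a version relative to the tail probability.
\end{enumerate}

\subsection{Related work}

Niu, Huang, Ray Choudhury and Katsevich \cite{NHRK} extend the validity of the $\dhat$ to increasingly sparse data. They observe that the validity proofs for such plug-in resampling tests rest on normal approximation, and leave validity outside that regime unproved. The permutation versions of the GCM test of Ai and Niu \cite{AN} are also justified through a normal limit when confounding is present. Berrett et al.\ \cite{BWBS} cover arbitrary statistics, but their total variation bound requires estimation from a much larger sample. The Maxway CRT \cite{LL} gains robustness by changing the resampling scheme.

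Maxima of GCM statistics are studied in \cite{SP,SHB} through the Gaussian approximation of \cite{CCK13}, which requires $\log^7(mn)$ to be small relative to $n$. For sums of independent vectors, the exponent has since been lowered to $5$ \cite{DZ,CCKK}. Under a nondegenerate covariance it has been lowered to $3$, up to logarithms of $n$ \cite{CCK23}. Skewness rules out Gaussian approximation beyond that point \cite{FK}. The thresholds $n^{1/3}$ and $n^{1/2}$ were found by Fan, Hall and Yao \cite{FHY} for marginal normal and bootstrap calibration of many $t$-tests. Our setting differs from theirs in having learned regressions and joint calibration under arbitrary dependence.

Anti-concentration of Gaussian maxima is due to Nazarov \cite{Naz} and Chernozhukov, Chetverikov and Kato \cite{CCK15}. The closest non-Gaussian results we know are those of Deng and Zhang \cite{DZ}, and the Littlewood--Offord theorem for polytopes of O'Donnell, Servedio and Tan \cite{OST}, which concerns random signs and builds on \cite{Kane}. Our proof adapts the concentration-inequality argument from Stein's method \cite{CGS}. Justifying resampling by a coupling goes back to Bickel and Freedman \cite{BF}, and measuring a coupling through its conditional mean is the idea behind weak transport costs \cite{GRST}. Theorem~\ref{thm:single} uses Rotar's condition for closeness of convolutions \cite{Rotar}.

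\subsection{Notation, definitions, and preliminaries}

\paragraph{Notation}
We suppress the index $n$. All conditional variances, true and fitted, are assumed finite. The fitted law $\wh\law(\bm X\mid\bm Z)$ is any function of $(X,Z)$, and $\wh\mu_x$ is its mean. The estimates $\wh\mu_{y,j}$ are any functions of $(Y,Z)$. With $\mu_x$ and $\mu_{y,j}$ the true conditional means given $\bm Z$, put
\begin{align*}
\eps_i&=X_i-\mu_x(Z_i),& v_i&=\V[X_i\mid Z_i],& d_i&=\wh\mu_x(Z_i)-\mu_x(Z_i),\\
\xi_{ij}&=Y_{ij}-\mu_{y,j}(Z_i),& w_{ij}&=\V[Y_{ij}\mid Z_i],& e_{ij}&=\wh\mu_{y,j}(Z_i)-\mu_{y,j}(Z_i).
\end{align*}
The fitted response residuals are $r_{ij}=\xi_{ij}-e_{ij}$. The regression errors are
\[
E_x=\Big(\frac1n\sum_i d_i^2\Big)^{1/2},\qquad E_{y,j}=\Big(\frac1n\sum_i e_{ij}^2\Big)^{1/2},\qquad E_y=\max_jE_{y,j}.
\]
Let $P_i$ and $\wh P_i$ be the true and fitted laws of $X_i$ given $Z_i$, \emph{each centered at its own mean}. Let $\wh v_i$ be the variance of $\wh P_i$, and set
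\[
\sigma_j^2=\sum_i r_{ij}^2v_i,\qquad \wh\sigma_j^2=\sum_i r_{ij}^2\wh v_i.
\]

\paragraph{The $\dhat$ and the oracle dCRT}
The two statistics are $\wh T=\max_j\wh T_j$ and $T^*=\max_jT_j^*$, where
\[
\wh T_j=\frac1{\wh\sigma_j}\sum_i r_{ij}(X_i-\wh\mu_x(Z_i)),\qquad T_j^*=\frac1{\sigma_j}\sum_i r_{ij}\eps_i.
\]
Write $\Pt$ and $\Et$ for probability and expectation over resampling, with the data held fixed. Draw $\wt\eps_i\sim\wh P_i$ and $\eps_i^*\sim P_i$, independently over $i$, and form the resampled arrays
\[
\wh W_{ij}=r_{ij}\wt\eps_i/\wh\sigma_j,\qquad W^*_{ij}=r_{ij}\eps_i^*/\sigma_j.
\]
Their tail functions are
\[
\wh G(t)=\Pt\Big[\max_j\sum_i\wh W_{ij}\ge t\Big],\qquad G^*(t)=\Pt\Big[\max_j\sum_iW^*_{ij}\ge t\Big].
\]
The $p$-values are $\wh p=\wh G(\wh T)$ and $p^*=G^*(T^*)$, each set to one if one of its denominators vanishes. The tests are $\wh\phi=\ind(\wh p\le\alpha)$ and $\phi^*=\ind(p^*\le\alpha)$.

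For $m=1$, $\wh p$ is the $p$-value of \cite[Algorithm~1]{NCDK} with infinitely many resamples. Under $H_0$, $G^*$ is the tail function of $T^*$ given $(Y,Z)$, so $\phi^*$ is valid in finite samples.

\paragraph{The GCM test}
The statistic $T_j^{\GCM}$ is $\sqrt n$ times the empirical mean of the products $r_{ij}(X_i-\wh\mu_x(Z_i))$, divided by their empirical standard deviation. The GCM test compares $\max_jT_j^{\GCM}$, or $\max_j|T_j^{\GCM}|$, with the corresponding $1-\alpha$ quantile for a centered Gaussian vector with unit variances and estimated correlations.

\section{The $\dhat$ resampling distribution tracks that of the oracle}\label{sec:resampling}

Without a Gaussian limit, the shape of $\wh P_i$ matters as well as its variance. We measure it as follows.

\begin{definition}\label{def:close}
Two centered laws are \emph{$\delta$-close} if, in either order, they admit a coupling $(\zeta,\zeta')$ such that almost surely
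\[
(\E[\zeta'\mid\zeta]-\zeta)^2\le\delta^2(\zeta^2+\E\zeta^2),\qquad \V[\zeta'\mid\zeta]\le\delta(\zeta^2+\E\zeta^2).
\]
\end{definition}

\begin{proposition}\label{prop:close}
After centering, the following pairs of laws are $\delta$-close.
\begin{enumerate}
\item[(a)] Two members of a location--scale family with scale ratio $\theta\ge1$, for $\delta=\theta-1$.
\item[(b)] Two laws whose densities with respect to each other lie within $\epsilon$ of one, for $\delta=2\epsilon$.
\item[(c)] Poisson laws with means $a,a'>0$, for $\delta=\frac43|a-a'|/\min(a,a')$.
\end{enumerate}
\end{proposition}

Fix numbers $q\ge1$, $\eta>0$ and $\pi\in[0,1)$, and put
\[
u=\eta/\sqrt q,\qquad \beta=\pi+me^{-q}.
\]
In applications $q$ is slightly larger than $\log(m/\alpha)$, so that $\beta$ is negligible relative to $\alpha$. The number $\eta$ will control the relative error.

We say that a data set satisfies \eqref{eq:dr1} if all $\sigma_j$ and $\wh\sigma_j$ are positive and there are numbers $\delta>0$, $K$ and $\lambda_1,\dots,\lambda_n\ge1$, which may depend on the data, such that
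\begin{equation}\label{eq:dr1}\tag{DR1}
\begin{gathered}
P_i\text{ and }\wh P_i\text{ are $\lambda_i\delta$-close for each $i$},\qquad qK\delta\le\eta^3,\\
\Pt\Big[\max_j\sum_i\lambda_i^2\big(W_{ij}^2+\Et W_{ij}^2\big)>K\Big]\le\pi\quad\text{for }W=W^*\text{ and }W=\wh W.
\end{gathered}
\end{equation}
The factors $\lambda_i$ allow the errors to be averaged. If the entries of both arrays are $O(n^{-1/2})$, we may take $\pi=0$. Then \eqref{eq:dr1} asks only that $q$ times the root mean square of the individual closeness errors be small. For an unbounded example, suppose the true and fitted laws are Gaussian and take $\lambda_i=1$. The second line then holds with $K=1+2\log(2n/\pi)$, whatever the responses are.

\begin{theorem}\label{thm:compare}
If a data set satisfies \eqref{eq:dr1} with $\eta\le1/10$, then for every $t$,
\[
G^*(t+3u)\le(1+\eta)\wh G(t)+4\beta,\qquad \wh G(t+3u)\le(1+\eta)G^*(t)+4\beta.
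\]
\end{theorem}

To remove the shift $3u$, we need to know that a maximum of sums does not concentrate on short intervals.

\begin{theorem}\label{thm:anti}
Let $W_1,\dots,W_n$ be independent centered random vectors in $\R^m$, with $\sum_i\E W_{ij}^2=1$ for each $j$. Put
\[
F=\max_j\sum_iW_{ij},\qquad L=\max_j\sum_i\E\big[W_{ij}^2\min(|W_{ij}|,1)\big].
\]
If $q\ge1$, $h\ge8L$ and $\theta=h\sqrt q\le1/128$, then for every $t$,
\begin{equation}\label{eq:anti}
\P[F\ge t-h]\le(1+128\theta)\,\P[F>t]+66\,\theta\, me^{-q}.
\end{equation}
In particular, there is a universal constant $C$ such that for all $h\ge0$,
\begin{equation}\label{eq:nazarov}
\sup_t\P[t-h\le F\le t]\le C(h+L)\sqrt{\log(em)}.
\end{equation}
\end{theorem}

Nothing is assumed about the dependence among coordinates. With bounded standardized third moments, $L=O(n^{-1/2})$, so \eqref{eq:nazarov} is informative throughout $\log m=o(n)$.

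We write $L^*$ for the value of $L$ computed from the array $W^*$ under $\Pt$. It is a function of $(Y,Z)$, and $(L^*)^{-2}$ plays the role of an effective sample size.

\section{The GCM test is not robust for many responses}\label{sec:gcm}

Before stating the main theorem, we show that it cannot be obtained by way of the GCM test.

\begin{proposition}\label{prop:gcm}
Let $\bm X\sim\mathrm{Ber}(3/4)$ and $\bm Y_1,\dots,\bm Y_m\sim\mathrm{Ber}(1/4)$ be independent, with no covariates. Estimate all means by sample means, and resample from the fitted Bernoulli law. Fix $\alpha\in(0,1)$ and $\gamma\in(1/3,1/2)$, and let $m=\lceil\exp(n^\gamma)\rceil$. Then the Type-I error of the GCM test tends to $1$, while that of the $\dhat$ tends to $\alpha$.
\end{proposition}

The regressions in this example are correctly specified and efficiently estimated. The GCM test fails because the residual products are skewed, and the maximum probes their sums far into the tail. This is the classical mechanism behind the $n^{1/3}$ threshold \cite{FHY,FK}.

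\section{The $\dhat$ is doubly robust and equivalent to the oracle dCRT}\label{sec:main}

\subsection{Equivalence for many responses}

In addition to \eqref{eq:dr1}, we use the following conditions:
\begin{align}
q\Big(\sum_i d_i^2(\xi_{ij}^2+w_{ij})\Big)^{1/2}&\le\eta\,\sigma_j\quad\text{for all }j,\label{eq:dr2}\tag{DR2}\\
\sqrt q\;nE_xE_{y,j}&\le\eta\,\sigma_j\quad\text{for all }j,\label{eq:dr3}\tag{DR3}\\
\sqrt q\,L^*&\le\eta.\label{eq:ac}\tag{AC}
\end{align}
The first is a weighted consistency condition on $\wh\mu_x$, and the second is the product condition of double robustness. The third asks that $q$ be small relative to the effective sample size.

To include alternatives, let $\chi_j^2$ be the chi-square divergence of the law of $(\bm X,\bm Y_j,\bm Z)$ from $\law(\bm Z)\law(\bm X\mid\bm Z)\law(\bm Y_j\mid\bm Z)$. Under $H_0$ every $\chi_j^2$ is zero.

\begin{theorem}\label{thm:main}
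There is a universal constant $C$ with the following property. Let $n,m\ge1$, $q\ge1$, $\pi\in[0,1)$ and $0<\eta\le1/2000$. Let $\mathcal A$ be any event on which \eqref{eq:dr1}, \eqref{eq:dr2}, \eqref{eq:dr3} and \eqref{eq:ac} hold.
\begin{enumerate}
\item[(a)] Under any law with $n\max_j\chi_j^2\le q$,
\[
\P\big[\mathcal A,\ |\wh p-p^*|>C(\eta p^*+\beta)\big]\le2me^{-q}.
\]
\item[(b)] Under $H_0$, for every $\alpha\in(0,1)$,
\[
\P[\mathcal A,\ \wh\phi\ne\phi^*]\le C(\eta\alpha+\beta),\qquad
|\E\wh\phi-\alpha|\le C(\eta\alpha+\beta)+2\P[\mathcal A^c].
\]
\end{enumerate}
\end{theorem}

Part (a) allows every response to carry a signal with $\chi_j^2\asymp\log(m)/n$, which is the scale at which a maximum test starts to detect individual signals. Such alternatives are generally not contiguous to the null when $m\to\infty$. They are thus beyond the contiguity argument of \cite[Corollary~2]{NCDK}, and yet no sample splitting is needed.

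Part (b) also gives familywise error control. Suppose each $\wh\mu_{y,j}$ uses only the $j$th response, and declare response $j$ significant when $\wh G(\wh T_j)\le\alpha$. Let $\bm Y_{\mathcal N}$ be a subvector with $\bm X\indep\bm Y_{\mathcal N}\mid\bm Z$. A discovery in $\mathcal N$ forces the test based on $\bm Y_{\mathcal N}$ alone to reject, and all four conditions pass to subvectors. Such a discovery therefore has probability at most $\alpha+C(\eta\alpha+\beta)+\P[\mathcal A^c]$.

\subsection{Double robustness for a binary predictor}

A binary predictor has no shape to learn beyond its mean. The conditions then reduce to regression errors.

\begin{corollary}\label{cor:binary}
Fix $c>0$. Suppose $\bm X\in\{0,1\}$, the fitted law is Bernoulli, $\mu_x\in[c,1-c]$ and $|\bm Y_j|\le1$. Let the law, $m$ and $\alpha$ vary with $n$, and put
\[
\ell=\log\frac{em}{\alpha},\qquad N=n\min_j\E\,\V[\bm Y_j\mid\bm Z],\qquad \overline E_x=\min\Big\{\max_i|d_i|,\ \sqrt{n/N}\,E_x\Big\}.
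\]
Assume $\ell=o(N)$. Assume also that for some positive $\epsilon_n\to0$, with probability $1-o(\alpha)$, we have $\wh\mu_x\in[c,1-c]$, $|\wh\mu_{y,j}|\le1$ for all $j$, and
\begin{equation}\label{eq:rates}
\ell\,\overline E_x+\sqrt{\ell/N}\;nE_xE_y+\sqrt{n/N}\,E_y\le\epsilon_n.
\end{equation}
If $n\max_j\chi_j^2=O(\ell)$, then $|\wh p-p^*|\le o(1)(p^*+\alpha)$ with probability $1-o(\alpha)$. Under $H_0$,
\[
\P[\wh\phi\ne\phi^*]=o(\alpha)\qquad\text{and}\qquad \E\wh\phi=(1+o(1))\alpha.
\]
\end{corollary}

In particular, up to $o(\alpha)$, the power of the $\dhat$ lies between the powers of the oracle at levels $(1\pm o(1))\alpha$. When $N\asymp n$ and $\alpha$ is fixed, \eqref{eq:rates} reads
\[
E_x\log(em)=o_p(1),\qquad E_y=o_p(1),\qquad E_xE_y=o_p\big(\{n\log(em)\}^{-1/2}\big).
\]
For $m=1$ these are the rates in \cite{NCDK}. For parametric fits with $E_x=O_p(n^{-1/2})$ and $E_y=O_p(\sqrt{\ell/n})$, they hold whenever $\log m=o(n^{1/2})$.

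\subsection{Equivalence for one response}

Condition \eqref{eq:dr1} asks for a consistent shape, whereas the variance suffices in the normal regime. For $m=1$ and a fixed level, one theorem covers both situations. In this subsection we drop the index $j$.

Let $F_i$ and $\wh F_i$ be the distribution functions under $\Pt$ of $r_i\eps_i^*/\sigma$ and $r_i\wt\eps_i/\sigma$. Define
\[
R(\tau)=\sum_i\int_{|x|>\tau}|x|\,|\wh F_i(x)-F_i(x)|\,dx,\qquad Q(h)=\sup_t\Pt\Big[t\le\sum_iW_i^*\le t+h\Big].
\]

\begin{theorem}\label{thm:single}
Let $m=1$, fix $\alpha\in(0,1)$, and consider a sequence of null laws with $\P[\sigma>0]\to1$. Suppose that
\begin{gather}
nE_xE_y/\sigma\convp0,\qquad \sum_id_i^2w_i/\sigma^2\convp0,\qquad \wh\sigma/\sigma\convp1,\label{eq:w1}\tag{W1}\\
R(\tau)\convp0\quad\text{for every }\tau>0,\label{eq:w2}\tag{W2}\\
Q(h_n)\convp0\quad\text{for every deterministic sequence }0\le h_n\to0.\label{eq:w3}\tag{W3}
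\end{gather}
Then $\wh p-p^*\convp0$, $\P[\wh\phi\ne\phi^*]\to0$ and $\E\wh\phi\to\alpha$.

The assumptions of \cite[Theorem~2]{NCDK} imply \eqref{eq:w1}--\eqref{eq:w3}. Under those assumptions, both $p$-values also equal $1-\Phi(T^{\GCM})+o_p(1)$.
\end{theorem}

Condition \eqref{eq:w2} asks for the correct shape only where individual summands are not negligible. For an example outside the normal regime, take a location model whose standardized noise has a fixed, known, bounded density, and whose scale is estimated with ratio $\wh\theta\convp1$. Then $\wh\sigma/\sigma=\wh\theta$ and $R(\tau)\le R(0)=|\wh\theta^2-1|/2$.

To check \eqref{eq:w3}, recall that if independent variables have densities bounded by $D$, then every linear combination with coefficients of unit Euclidean norm has density bounded by $\sqrt2D$ \cite[Theorem~1.2]{RV}. Hence $Q(h)\le\sqrt2Dh$. Only the two regression conditions in \eqref{eq:w1} remain, even if a few responses dominate the statistic.

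\section{The conditions have the right order}\label{sec:sharp}

Theorem~\ref{thm:main} requires four quantities to be small:
\begin{equation}\label{eq:four}
qK\delta,\qquad \max_j\frac{q}{\sigma_j}\Big(\sum_id_i^2(\xi_{ij}^2+w_{ij})\Big)^{1/2},\qquad \max_j\frac{\sqrt q\,nE_xE_{y,j}}{\sigma_j},\qquad \sqrt q\,L^*.
\end{equation}
None of these powers of $q$ can be lowered.

\begin{proposition}\label{prop:sharp}
Let $\bm X,\bm Y_1,\dots,\bm Y_m$ be independent uniform signs, independent of a continuous covariate $\bm Z$. Fix $\alpha\in(0,1)$ and take $q=\log m$.
\begin{enumerate}
\item[(a)] Let $m=n$, and let $k_n\to\infty$ with $k_n=o(\log n)$. For each of the first three quantities in \eqref{eq:four}, there are fits for which that quantity is $O_p(k_n)$, the other three are $o_p(1)$, and $\E\wh\phi\to1$.
\item[(b)] Let $m=4^n$. There are fits for which the first three quantities tend to zero as fast as desired, the fourth equals $\sqrt{\log4}$, and $\E\wh\phi\to1$.
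\end{enumerate}
\end{proposition}

\section{Conclusion}

\paragraph{Double robustness of the $\dhat$ does not depend on a Gaussian limit}
The fitted test can be compared directly with the oracle test. It agrees with the GCM test where Gaussian calibration is accurate, and it continues to agree with the oracle in regimes where Gaussian calibration fails.

\paragraph{The wider range requires a good fit of the shape}
The multivariate GCM test needs only conditional means. Theorem~\ref{thm:main} also needs the shape of $\law(\bm X\mid\bm Z)$, which comes with the mean for binary predictors but is an additional assumption in general.

\paragraph{Future work: rates and other statistics}
Our constants are too large for numerical use. We have not shown that the cube in \eqref{eq:dr1} gives the best rate of convergence. Quadratic and kernel statistics would need a replacement for our union bounds over $j$.

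\appendix

\section{Proofs for Section~\ref{sec:resampling}}

\subsection{Proofs of main results}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
(a) Take $\zeta'=\theta\zeta$ in one order and $\zeta'=\zeta/\theta$ in the other.

(b) Call the uncentered laws $P$ and $P'$, and let $A\sim P$ and $\zeta=A-\E A$. If $0<\epsilon\le1$, write $P'=(1-\epsilon)P+\epsilon P''$, where $dP''/dP\le2$. Let $A'$ equal $A$ with probability $1-\epsilon$, and otherwise be an independent draw from $P''$. Then $\E[\zeta'\mid\zeta]=(1-\epsilon)\zeta$ and
\[
\V[\zeta'\mid\zeta]\le\E[(A'-A)^2\mid A]\le2\epsilon(\zeta^2+\E\zeta^2).
\]
If $\epsilon>1$, use the independent coupling and $\E\zeta'^2\le(1+\epsilon)\E\zeta^2$.

(c) Let $A$ be Poisson with mean $a$. If $a'\ge a$, add an independent Poisson variable with mean $a'-a$. Then $\E[\zeta'\mid\zeta]=\zeta$, and the conditional variance is $a'-a$. If $a'<a$, thin $A$ with retention probability $\theta=a'/a$. Then $\E[\zeta'\mid\zeta]=\theta\zeta$, and the conditional variance is at most $(1-\theta)A$. For $A\ge1$ we have $(A-a)^2+a\ge A-1/4\ge3A/4$, which gives the claim.
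\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
The data are fixed throughout. Condition \eqref{eq:dr1} is symmetric in the two arrays, so we prove only the first inequality. Since $\pi<1$, we have $\sum_i\lambda_i^2\Et W_{ij}^2\le K$ for both arrays. In particular $K\ge1$ and $\sqrt K\delta\le\eta^3$.

Couple $(\eps_i^*,\wt\eps_i)$ as in Definition~\ref{def:close}, independently over $i$, and put $b_i=\Et[\wt\eps_i\mid\eps_i^*]-\eps_i^*$.

\paragraph{The normalizations.}
We have $\wh v_i-v_i=2\Et[\eps_i^*b_i]+\Et b_i^2+\Et\,\V[\wt\eps_i\mid\eps_i^*]$. By Cauchy--Schwarz,
\[
|\wh v_i-v_i|\le(5\lambda_i\delta+2\lambda_i^2\delta^2)v_i.
\]
The weights $r_{ij}^2v_i/\sigma_j^2=\Et W_{ij}^{*2}$ sum to one. A second use of Cauchy--Schwarz therefore gives $|\wh\sigma_j^2/\sigma_j^2-1|\le5\sqrt K\delta+2K\delta^2\le7\sqrt K\delta$. By symmetry the same holds for the reciprocal, so $\rho_j=\sigma_j/\wh\sigma_j$ satisfies
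\begin{equation}\label{eq:rho}
|\rho_j-1|\le7\sqrt K\delta\le1/4.
\end{equation}

\paragraph{A good event for the oracle draw.}
Write $\sum_i\wh W_{ij}=\rho_j(S_j+A_j+M_j)$, where
\[
S_j=\sum_iW_{ij}^*,\qquad A_j=\sum_i\frac{r_{ij}b_i}{\sigma_j},\qquad M_j=\sum_i\frac{r_{ij}}{\sigma_j}\big(\wt\eps_i-\Et[\wt\eps_i\mid\eps_i^*]\big).
\]
Let $V_j=\sum_i\lambda_i^2(W_{ij}^{*2}+\Et W_{ij}^{*2})$. Both $S_j$ and $A_j$ are sums of independent centered variables. The normalizer $B$ in Lemma~\ref{lem:selfnorm} is at most $V_j$ for $S_j$, and at most $3\delta^2V_j$ for $A_j$. That lemma and a union bound give
\begin{equation}\label{eq:tail}
\Pt\Big[\max_j|S_j|>4\sqrt{qK}\Big]\le2\beta,
\end{equation}
and by symmetry \eqref{eq:tail} also holds for the sums $\sum_i\wh W_{ij}$. In the same way, the event
\[
\mathcal E=\big\{V_j\le K,\ |S_j|\le4\sqrt{qK},\ |A_j|\le6\delta\sqrt{qK}\ \text{ for all }j\big\}
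\]
has $\Pt[\mathcal E^c]\le\pi+4me^{-q}\le4\beta$. This event depends only on $\eps^*$.

\paragraph{Conditioning on the maximizer.}
Let $J$ be the smallest index maximizing $S_j$. Given $\eps^*$, the index $J$ is fixed and $M_J$ is centered. On $\mathcal E$, its conditional variance is at most $\delta V_J\le\delta K\le\eta u^2$. Cantelli's inequality gives
\[
\Pt[M_J\ge-u\mid\eps^*]\ge(1+\eta)^{-1}\quad\text{on }\mathcal E.
\]
Since $K\delta\sqrt q\le\eta^2u$, on $\mathcal E\cap\{M_J\ge-u\}$ we have
\[
\sum_i\wh W_{iJ}\ge S_J-28\eta^2u-12\eta^2u-2u\ge S_J-3u.
\]
Therefore $(1+\eta)\wh G(t)\ge\Pt[\mathcal E,\ S_J\ge t+3u]\ge G^*(t+3u)-4\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Let $I=[t-h,t]$, and define the nondecreasing functions
\[
g(x)=\max\{-h,\min(x,h)\},\qquad f(x)=\min\{(x-t+h)_+,2h\}.
\]
Let $W'$ be an independent copy of $W$, and set $D_{ij}=W'_{ij}-W_{ij}$. Put
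\[
U_{ij}=-\E[g(D_{ij})\mid W],\qquad U_j=\sum_iU_{ij},\qquad \Gamma_j=\sum_i\E[g(D_{ij})_+^2\mid W].
\]

\paragraph{An exchangeable-pair inequality.}
Let $J$ be the smallest index attaining $F$. Let $F^{(i)}$ and $J^{(i)}$ be the values of $F$ and $J$ after $W_i$ is replaced by $W_i'$. By the definition of a maximum,
\begin{equation}\label{eq:sandwich}
D_{iJ}\le F^{(i)}-F\le D_{iJ^{(i)}}.
\end{equation}
Exchanging $W_i$ and $W_i'$, and using that $g$ is odd, gives
\[
2\E[U_{iJ}f(F)]=\E\big[g(D_{iJ^{(i)}})f(F^{(i)})-g(D_{iJ})f(F)\big].
\]
Since $f\ge0$ and $g$ is nondecreasing, \eqref{eq:sandwich} bounds the integrand below by
\[
g(F^{(i)}-F)\,\{f(F^{(i)})-f(F)\},
\]
which is nonnegative. If $F\in I$ and $D_{iJ}>0$, both factors are at least $g(D_{iJ})$, because $f$ has slope one on $[t-h,t+h]$. Summing over $i$ yields
\begin{equation}\label{eq:stein}
\E[\ind(F\in I)\,\Gamma_J]\le2\E[U_Jf(F)].
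\end{equation}

\paragraph{The left side.}
Let $g_0$ clip to $[-h/2,h/2]$. Then $|g(x'-x)|\ge|g_0(x')-g_0(x)|$. As $D_{ij}$ is symmetric,
\[
\E\Gamma_j=\frac12\sum_i\E g(D_{ij})^2\ge\sum_i\V[g_0(W_{ij})].
\]
Moreover,
\[
\sum_i\E(W_{ij}-g_0(W_{ij}))^2\le\sum_i\E[W_{ij}^2\ind(|W_{ij}|>h/2)]\le2L/h\le1/4.
\]
Minkowski's inequality now gives $\E\Gamma_j\ge(1-1/2)^2=1/4$. The terms of $\Gamma_j$ are independent and lie in $[0,h^2]$. By the multiplicative Chernoff bound and $\theta\le1/128$,
\[
\P[\Gamma_j<1/8]\le e^{-1/(32h^2)}=e^{-q/(32\theta^2)}\le\theta e^{-q}.
\]
The left side of \eqref{eq:stein} is thus at least $\frac18(\P[F\in I]-\theta me^{-q})$.

\paragraph{The right side.}
Each $U_{ij}$ is centered, is bounded by $h$, and is a $1$-Lipschitz function of $W_{ij}$. Hence $\sum_i\V[U_{ij}]\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\sqrt qU_j}\le e^q$. Consequently
\[
\E(U_j-2\sqrt q)_+\le q^{-1/2}\,\E e^{\sqrt q(U_j-2\sqrt q)}\le e^{-q}.
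\]
Now $U_J\le2\sqrt q+\sum_j(U_j-2\sqrt q)_+$ and $0\le f(F)\le2h\ind(F\ge t-h)$. The right side of \eqref{eq:stein} is therefore at most $8\theta\,\P[F\ge t-h]+4\theta me^{-q}$.

\paragraph{Conclusion.}
Combining the two bounds gives
\[
\P[F\ge t-h]-\P[F>t]\le64\theta\,\P[F\ge t-h]+33\theta me^{-q}.
\]
Since $(1-64\theta)^{-1}\le1+128\theta\le2$, this proves \eqref{eq:anti}. For \eqref{eq:nazarov}, replace $h$ by $h+8L$ and take $q=\log(em)$. If the resulting $\theta$ exceeds $1/128$, the bound is trivial.
\end{proof}

\subsection{Auxiliary lemma}

The next inequality follows from known results \cite{BT,PKL}. We include the short argument.

\begin{lemma}\label{lem:selfnorm}
Let $U_i$ be independent centered variables with finite variances. Put $S=\sum_iU_i$ and $B=\sum_i(U_i^2+\E U_i^2)$. Then $\P[|S|>\sqrt{12qB}]\le2e^{-q}$ for all $q>0$.
\end{lemma}

\begin{proof}
We may assume $y=\E B>0$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\E e^{\lambda S-\lambda^2B/2}\le1$ for every real $\lambda$. Integrating over $\lambda\sim N(0,1/y)$ gives
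\[
\E\Big[\sqrt{y/(y+B)}\;e^{S^2/(2(y+B))}\Big]\le1.
\]
By Cauchy--Schwarz, $\E e^{S^2/(4(y+B))}\le(\E\sqrt{1+B/y})^{1/2}\le2^{1/4}$. Since $y\le2B$, Markov's inequality finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:gcm}}

\begin{proof}[Proof of Proposition~\ref{prop:gcm}]
Let $\ell=\log m$, so that $\ell=o(\sqrt n)$. By Hoeffding's inequality, $E_x=O_p(n^{-1/2})$ and $E_y=O_p(\sqrt{\ell/n})$. Corollary~\ref{cor:binary}, whose proof does not use this proposition, gives $\E\wh\phi\to\alpha$.

\paragraph{Reduction to known means.}
Uniformly in $j$, the sample averages of $\xi_{ij}$, $\eps_i\xi_{ij}$, $\eps_i^2\xi_{ij}$ and $\eps_i\xi_{ij}^2$ are $O_p(\sqrt{\ell/n})$. The empirical variance in $T_j^{\GCM}$ is therefore $n^{-1}\sum_i\eps_i^2\xi_{ij}^2+O_p(\ell/n)$, and its main term is at least $4^{-4}$. Uniformly in $j$,
\[
T_j^{\GCM}=H_j+O_p\big(\sqrt{\ell/n}+\ell^{3/2}/n\big)=H_j+o_p(\ell^{-1/2}),\qquad H_j=\frac{\sum_i\eps_i\xi_{ij}}{(\sum_i\eps_i^2\xi_{ij}^2)^{1/2}}.
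\]
By a union bound, the Gaussian critical value is at most $\sqrt{2\log(2m/\alpha)}$. Put $x=\sqrt{2\log(2m/\alpha)}+\ell^{-1/2}$, so that $x^2/2=\ell+O(1)$. It suffices to show that $\P[\max_jH_j\ge x]\to1$.

\paragraph{A lower bound for one coordinate.}
Condition on $X$, so that the $H_j$ are i.i.d. Let $U_i$ be $\eps_i\xi_{i1}$ times a common positive factor chosen so that $\sum_i\E U_i^2=n$. The $U_i$ are uniformly bounded. Since $\E\eps_1^3<0<\E\xi_{11}^3$ unconditionally, there is $\kappa>0$ such that $\sum_i\E U_i^3\le-\kappa n$ for all $X$ in a set of probability tending to one. Fix such an $X$.

Put $b=x/\sqrt n$ and $\Lambda=\sum_i(bU_i-b^2U_i^2/2)$. By the arithmetic--geometric mean inequality, $\Lambda\ge x^2/2$ implies $H_1\ge x$. From $e^{y-y^2/2}=1+y-y^3/3+O(y^4)$ and $nb^4\to0$, we get
\[
\E e^\Lambda\ge\exp\{\kappa x^3/(3\sqrt n)-o(1)\}.
\]
Tilt the law by $e^\Lambda/\E e^\Lambda$. The terms of $\Lambda$ remain independent and are $O(b)$. By the same expansion, $\Lambda$ has tilted mean $x^2/2+O(nb^3)=x^2/2+o(x)$ and tilted variance $(1+o(1))x^2$.

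The Berry--Esseen error is $O(n^{-1/2})=o(1/x)$. Hence the tilted probability of $\{x^2/2\le\Lambda\le x^2/2+1\}$ is at least $c/x$ for some $c>0$. Undoing the tilt,
\[
m\,\P[H_1\ge x\mid X]\ge\frac{c'}{x}\exp\Big(\frac{\kappa x^3}{3\sqrt n}\Big)\to\infty,
\]
because $x^3/\sqrt n\asymp n^{(3\gamma-1)/2}$. Conditional independence over $j$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Below, $C$ denotes universal constants.

\paragraph{The cross terms.}
Let $\mathcal B_j$ be the event
\[
\Big|\sum_id_i\xi_{ij}\Big|\le6\Big(q\sum_id_i^2(\xi_{ij}^2+w_{ij})\Big)^{1/2}.
\]
It depends only on $X$, $Z$ and the $j$th response. Let $\P_j^0$ be the law of $n$ independent observations from $\law(\bm Z)\law(\bm X\mid\bm Z)\law(\bm Y_j\mid\bm Z)$. Under $\P_j^0$ and given $(X,Z)$, the $d_i$ are fixed and the $\xi_{ij}$ are independent and centered, with variances $w_{ij}$. Lemma~\ref{lem:selfnorm} gives $\P_j^0[\mathcal B_j^c]\le2e^{-3q}$. By Cauchy--Schwarz,
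\[
\P[\mathcal B_j^c]\le\big\{(1+\chi_j^2)^n\,2e^{-3q}\big\}^{1/2}\le2e^{-q}.
\]
Thus $\mathcal B=\bigcap_j\mathcal B_j$ has $\P[\mathcal B^c]\le2me^{-q}$.

\paragraph{The observed statistics.}
Work on $\mathcal A\cap\mathcal B$. By \eqref{eq:dr2} and \eqref{eq:dr3},
\[
\frac1{\sigma_j}\Big|\sum_ir_{ij}d_i\Big|\le\frac1{\sigma_j}\Big|\sum_id_i\xi_{ij}\Big|+\frac{nE_xE_{y,j}}{\sigma_j}\le7u.
\]
We have $\wh T_j=\rho_j(T_j^*-\sigma_j^{-1}\sum_ir_{ij}d_i)$. With $\epsilon=7\sqrt K\delta\le1/4$, \eqref{eq:rho} gives $|\wh T_j-T_j^*|\le\epsilon|T_j^*|+9u$. The maps $x\mapsto x\pm\epsilon|x|$ are increasing, so taking maxima yields
\begin{equation}\label{eq:stat}
|\wh T-T^*|\le\epsilon|T^*|+9u.
\end{equation}

\paragraph{Proof of (a).}
We show that on $\mathcal A\cap\mathcal B$,
\begin{equation}\label{eq:two}
\wh p\le(1+C\eta)p^*+C\beta\qquad\text{and}\qquad p^*\le(1+C\eta)\wh p+C\beta.
\end{equation}
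If $T^*>8\sqrt{qK}$, then $\wh T>4\sqrt{qK}$ by \eqref{eq:stat}, and both $p$-values are at most $2\beta$ by \eqref{eq:tail}. If $T^*<-8\sqrt{qK}$, both are at least $1-2\beta$ for the same reason. In either case \eqref{eq:two} holds.

Otherwise $\epsilon|T^*|\le56\eta^2u\le u$, so $|\wh T-T^*|\le10u$. Apply Theorem~\ref{thm:anti} to $W^*$ with $h=13u$. This is allowed because $h\ge8L^*$ by \eqref{eq:ac}, and $\theta=13\eta\le1/128$. We obtain
\begin{equation}\label{eq:shift}
G^*(t-13u)\le(1+C\eta)G^*(t)+\beta\quad\text{for all }t.
\end{equation}
Together with Theorem~\ref{thm:compare}, this gives
\begin{align*}
\wh p&\le\wh G(T^*-10u)\le(1+\eta)G^*(T^*-13u)+4\beta\le(1+C\eta)p^*+C\beta,\\
p^*&\le(1+C\eta)G^*(T^*+13u)+\beta\le(1+C\eta)\wh G(T^*+10u)+C\beta\le(1+C\eta)\wh p+C\beta.
\end{align*}
This proves \eqref{eq:two}, which implies $|\wh p-p^*|\le C(\eta p^*+\beta)$.

\paragraph{Proof of (b).}
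Let $\mathcal C\supseteq\mathcal A$ be the event that all $\sigma_j>0$ and \eqref{eq:ac} holds. It depends only on $(Y,Z)$, and \eqref{eq:shift} holds on it.

For $x\in(0,1)$, put $t=u+\inf\{s:G^*(s)\le x\}$. Then $G^*(t)\le x<G^*(t-13u)$. Under $H_0$, $T^*$ has conditional tail function $G^*$, and $T^*\ge t$ implies $p^*\le x$. Hence on $\mathcal C$,
\begin{equation}\label{eq:unif}
x\ge\P[p^*\le x\mid Y,Z]\ge G^*(t)\ge(1-C\eta)x-\beta.
\end{equation}
On $\mathcal A\cap\mathcal B$, if the tests disagree, then \eqref{eq:two} forces $|p^*-\alpha|\le C(\eta\alpha+\beta)$. By \eqref{eq:unif}, this has conditional probability at most $C(\eta\alpha+\beta)$ on $\mathcal C$, after enlarging $C$. Adding $\P[\mathcal B^c]\le2\beta$ proves the first bound.

Finally, \eqref{eq:unif} gives $|\E\phi^*-\alpha|\le C\eta\alpha+\beta+\P[\mathcal A^c]$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
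Constants here depend only on $c$. Let $N_j=n\E\xi_{1j}^2\ge N$. By Chernoff's bounds, outside an event of probability at most $3me^{-N/32}=o(\alpha)$,
\[
N_j/2\le\sum_i\xi_{ij}^2\le2N_j\quad\text{and}\quad\sum_iw_{ij}\le2N_j\quad\text{for all }j.
\]
Let $\mathcal A$ be the intersection of this event with the one in the statement. On $\mathcal A$ we have $\sum_ie_{ij}^2\le\epsilon_n^2N$. For large $n$, it follows that $\sigma_j^2\asymp\wh\sigma_j^2\asymp\sum_ir_{ij}^2\asymp N_j$. Both arrays therefore satisfy $|W_{ij}|\le C|r_{ij}|/\sqrt{N_j}$. In particular, $L^*\le C/\sqrt N$.

By Proposition~\ref{prop:close}(b), $P_i$ and $\wh P_i$ are $(2|d_i|/c)$-close. Take $\delta=\epsilon_n/\ell$ and $\lambda_i=\max\{1,2|d_i|/(c\delta)\}$. Bounding either factor by its maximum shows that
\[
\sum_id_i^2\big(r_{ij}^2+\xi_{ij}^2+w_{ij}\big)\le C\,\overline E_x^2N_j\le C\delta^2N_j.
\]
So the second line of \eqref{eq:dr1} holds with $K=C$ and $\pi=0$.

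Choose $k_n\to\infty$ so slowly that $k_n\epsilon_n\to0$ and $k_n\ell/N\to0$, and put $q=k_n\ell$. On $\mathcal A$, the first three quantities in \eqref{eq:four} are at most $Ck_n\epsilon_n$, and the fourth is at most $C\sqrt{k_n\ell/N}$. The four conditions thus hold with some $\eta\to0$. Also $\beta=me^{-q}\le\alpha e^{-k_n}$, and eventually $n\max_j\chi_j^2\le q$. Theorem~\ref{thm:main} gives all the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $T=\wh\sigma\wh T/\sigma$. Given $(X,Z)$, the sum $\sum_id_i\xi_i$ is centered with variance $\sum_id_i^2w_i$. Chebyshev's inequality and \eqref{eq:w1} give
\[
|T-T^*|\le\frac1\sigma\Big|\sum_id_i\xi_i\Big|+\frac{nE_xE_y}{\sigma}\convp0.
\]
Every subsequence has a further subsequence along which, almost surely, $\wh\sigma/\sigma\to1$ and $R(\tau)\to0$ for all rational $\tau>0$. Since $R$ is monotone, Lemma~\ref{lem:rotar} applies along it. Hence the L\'evy distance between the resampling laws of $\sum_ir_i\wt\eps_i/\sigma$ and $\sum_iW_i^*$ tends to zero in probability.

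Choose a deterministic $h_n\to0$ that exceeds both this distance and $|T-T^*|$ with probability tending to one. On that event, $|\wh p-p^*|\le h_n+Q(2h_n)$, which is $o_p(1)$ by \eqref{eq:w3}. Also
\[
x-Q(0)\le\P[p^*\le x\mid Y,Z]\le x\quad\text{for }x\in(0,1),
\]
so $p^*$ converges in law to the uniform distribution. The first three conclusions follow.

\paragraph{Recovering the earlier theorem.}
Besides a nondegeneracy condition, \cite[Theorem~2]{NCDK} assumes the following for some $\gamma>0$:
\begin{enumerate}
\item[(i)] $E_xE_y=o_p(n^{-1/2})$, and the averages of $d_i^2w_i$, $e_i^2v_i$, $e_i^2\wh v_i$ and $(\wh v_i-v_i)w_i$ are $o_p(1)$;
\item[(ii)] $s_n^2=\E[\eps_1^2\xi_1^2]$ is bounded away from zero, and $\E|\eps_1\xi_1|^{2+\gamma}$ is bounded;
\item[(iii)] $n^{-1-\gamma/2}\sum_i\E[|\xi_i|^{2+\gamma}\mid Z_i]\,\Et|\wt\eps_i|^{2+\gamma}\convp0$.
\end{enumerate}
Under these assumptions, $\sigma^2/n$, $\wh\sigma^2/n$ and the empirical variance in $T^{\GCM}$ all equal $s_n^2+o_p(1)$ \cite[Appendix~D]{NCDK}. With (i), this gives \eqref{eq:w1} and $T^{\GCM}=T^*+o_p(1)$.

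Next apply the inequality $(a+b)^2\ind(|a+b|>\tau)\le4(2/\tau)^\gamma|a|^{2+\gamma}+4b^2$ with $a=\xi_i\wt\eps_i/\sqrt n$ and $b=-e_i\wt\eps_i/\sqrt n$. Take $\Et$ and sum over $i$. The second sum is $o_p(1)$ by (i). The first is $o_p(1)$ by (iii) and Markov's inequality given $(X,Z)$. The same argument applies with $\eps_i^*$ in place of $\wt\eps_i$, using (i) and (ii).

Thus both arrays satisfy Lindeberg's condition in probability. Since $R(\tau)$ is at most half the sum of their Lindeberg sums, \eqref{eq:w2} holds. Lindeberg's theorem, applied along subsequences, gives $\sup_t|G^*(t)-1+\Phi(t)|\convp0$. This yields \eqref{eq:w3} and $p^*=1-\Phi(T^{\GCM})+o_p(1)$.
\end{proof}

\subsection{Auxiliary lemma}

The following is a form of Rotar's theorem \cite{Rotar} in which only the total variances are required to match.

\begin{lemma}\label{lem:rotar}
Consider two triangular arrays of independent centered variables, with distribution functions $F_i,\wh F_i$ and variances $s_i^2,\wh s_i^2$. Suppose $\sum_is_i^2=1$, $\sum_i\wh s_i^2\to1$ and $R(\tau)\to0$ for every $\tau>0$. Then the L\'evy distance between the laws of the two row sums tends to zero.
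\end{lemma}

\begin{proof}
Both sequences are tight, so it suffices to compare characteristic functions at a fixed point $t$. Let $\varphi_i$ and $\wh\varphi_i$ be those of the summands. For smooth $\psi$ with $|\psi'(x)|\le C|x|$,
\[
\int\psi\,d(\wh F_i-F_i)=-\int\psi'(x)\,(\wh F_i-F_i)(x)\,dx.
\]
Also $\int|x||\wh F_i-F_i|\,dx\le(s_i^2+\wh s_i^2)/2$.

Take $\psi(x)=e^{\mathrm itx}-1-\mathrm itx+t^2x^2/2$, for which $|\psi'(x)|\le\min(2t^2|x|,|t|^3x^2/2)$. Splitting the integral at $|x|=\tau$ gives, for large $n$,
\[
\Big|\sum_i(\wh\varphi_i-\varphi_i)\Big|\le\frac{t^2}2\Big|\sum_i(\wh s_i^2-s_i^2)\Big|+2t^2R(\tau)+|t|^3\tau.
\]
Letting $n\to\infty$ and then $\tau\to0$, we find that $\sum_i(\wh\varphi_i-\varphi_i)\to0$.

Fix $b>0$, and let $I=\{i:\max(s_i^2,\wh s_i^2)>b\}$. Eventually $|I|\le3/b$. Taking $\psi(x)=e^{\mathrm itx}-1-\mathrm itx$ gives
\[
\sum_{i\in I}|\wh\varphi_i-\varphi_i|\le t^2\{R(\tau)+3\tau^2/b\},
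\]
so this sum also tends to zero. The products over $I$ therefore differ by $o(1)$, and $\sum_{i\notin I}(\wh\varphi_i-\varphi_i)\to0$.

For the remaining indices,
\[
\Big|\prod_{i\notin I}\varphi_i-\exp\sum_{i\notin I}(\varphi_i-1)\Big|\le\frac12\sum_{i\notin I}|\varphi_i-1|^2\le t^4b/8.
\]
The same bound holds for $\wh\varphi_i$, up to $o(1)$. The two exponents have nonpositive real parts and differ by $o(1)$. Hence $\limsup_n|\prod_i\wh\varphi_i-\prod_i\varphi_i|\le t^4b/4$, and we let $b\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The products $X_iY_{ij}$ are independent uniform signs. Put $T_0=\max_jn^{-1/2}\sum_iX_iY_{ij}$.

(a) By Cram\'er's moderate deviation theorem, each coordinate has tail $(1+o(1))(1-\Phi(x))$, uniformly for $0\le x\le2\sqrt q$. Hence $T_0=b_n+O_p(q^{-1/2})$, where $1-\Phi(b_n)=1/n$ and $b_n\sim\sqrt{2q}$. Consider three fits, in which everything not mentioned is exact.
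\begin{enumerate}
\item Let $\wh P_i$ be uniform on $\pm(1+k_n/q)^{-1}$. Then $\wh T=(1+k_n/q)T_0$.
\item Let $\wh\mu_x(Z_i)=-(k_n/q)X_i$, which is possible because the $Z_i$ are distinct. Again $\wh T=(1+k_n/q)T_0$.
\item Let $\wh\mu_x=\wh\mu_{y,j}=d$, where $d^2=k_n/\sqrt{nq}$. Uniformly in $j$, we have $\sum_iY_{ij}=O_p(\sqrt{nq})$ and $\sigma_j^2/n=1+O_p(d^2+d\sqrt{q/n})$. Hence $\wh T=T_0+k_n/\sqrt q+o_p(q^{-1/2})$.
\end{enumerate}
In each case $L^*=O_p(n^{-1/2})$, and we may take $\lambda_i=1$, $K=2$ and $\pi=0$. We take $\delta=k_n/q$ in the first case, and $\delta$ arbitrarily small in the others. Substitution shows that the first, second or third quantity in \eqref{eq:four}, respectively, is $O_p(k_n)$, and that the rest are $o_p(1)$.

Under the joint law of the data and the resample, the resampled maximum is within $o_p(q^{-1/2})$ of a variable distributed as $T_0$. Put $t_n=b_n+k_n/(2\sqrt q)$. Then $\E\wh G(t_n)\to0$ and $\P[\wh T\ge t_n]\to1$, so $\wh p\convp0$.

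(b) Use the exact means, and let $\wh P_i$ be uniform on $\pm\theta_n$, where $\theta_n<1$ tends to one as fast as desired. Here $L^*=n^{-1/2}$. With probability at least $1-\exp(-2^n)$, some response column equals $X$, and then $\wh T=\sqrt n/\theta_n>\sqrt n$. The resampled maximum never exceeds $\sqrt n$, so $\wh p=0$ on this event.
\end{proof}

\end{document}
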